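# Balanced Sampling for $k$-Nearest Neighbor Regression of Black-Box Models: Arbitrary Order and Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate the unweighted $k$-nearest neighbor ($k$-NN) surrogate of a black box can be in the tail when its $N$ support points are chosen freely. In the classical theory, $k$-NN exploits at most two derivatives, so its rate exponent tends to zero as the dimension $d$ grows. We show that the design alone can remove both limitations. If the black box has smoothness $\beta>2$ and no critical point in the tail, there is a sampling density under which the $k$-NN bias has order $\beta$ in the neighborhood radius. This density solves a triangular system of transport equations and can be learned from a pilot sample that remains in the data set. With noisy evaluations, $k$-NN then attains the minimax mean squared error $N^{-2\beta/(2\beta+d)}$ for every $\beta>2$. With exact evaluations of an infinitely differentiable black box, the error is at most $N^{-1+o(1)}$ under independent sampling and at most $N^{-1-1/d+o(1)}$ under stratified sampling. The first exponent is optimal among all i.i.d. designs if a level surface in the tail is curved in two directions. For analytic black boxes and sufficiently concentrated tails, we obtain $N^{-2}(\log N)^{2d}$.

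**Keywords:** Black-box surrogates; $k$-nearest neighbor regression; optimal design; saturation; minimax rates; rare events

## 1 Introduction

An expensive simulation model is often replaced by a surrogate built from a limited number of runs. In risk management the surrogate matters mainly where the output exceeds a high threshold. Bettels, Knispel & Weber (2026) study this situation for $k$-NN surrogates. They distinguish the input law, under which the error is measured, from the law that generates the support points, and they ask which sampling law minimizes the mean squared error (MSE) in the tail. Their methods reduce an upper bound derived from a growth condition, and they prove consistency on a grid. They leave open what accuracy a good design can reach.

The classical theory suggests that a design can only improve constants. A $k$-NN prediction is an average with nonnegative weights. Over a neighborhood of radius $h$, such an average normally has bias of order $h^2$, however smooth the black box is. This is called saturation.

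The argument for saturation assumes that the weights are fixed before the function is chosen. A sequential design need not satisfy this assumption, and it has to reproduce only the one function at hand. If the gradient at a query point is nonzero, there are both larger and smaller responses nearby. Tilting the sampling density along the gradient then moves the average in either direction. The difficulty is that a single density must balance all the overlapping neighborhoods at once, while also determining their radii.

We show that this can be done to every order. The estimator is left unchanged: it uses the Euclidean distance, equal weights, one value of $k$, and every evaluated point with its observed response.

Our contributions are the following.

- (i) For every $\beta>2$ we construct *balanced densities*, under which the bias is $O(h^\beta)$ throughout a tail without critical points (Theorem 3.3). Designs that ignore the responses cannot exceed order two (Proposition 2.2). The condition on critical points cannot be dropped (Proposition 3.4).
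- (ii) For noisy evaluations, a two-stage design makes $k$-NN minimax rate optimal among all estimators and all sequential designs, for every $\beta>2$ (Theorem 4.3).
- (iii) For exact evaluations of smooth black boxes, we obtain exponents that stay bounded away from zero as $d$ grows (Theorems 4.1 and 4.4). For i.i.d. designs we determine the optimal exponent under a curvature condition (Theorem 4.2).

### 1.1 Literature

For the theory of $k$-NN regression, see Györfi et al. (2002) and Biau & Devroye (2015). Under the uniform design on a cube, $k$-NN attains the minimax rate of Stone (1982) up to smoothness $3/2$ and not beyond; see Ayano (2011). Away from the boundary the limit is two. The leading bias term goes back to Mack (1981), and the first equation of our system can be read off from it. Zhao & Lai (2019) and Zamolodtchikov (2026) adapt $k$ locally to a given design.

Earlier methods of bias reduction modify the estimator or the data. Samworth (2012) obtains higher order with negative weights, and Choi, Hall & Rousson (2000) adjust inputs and responses. Einbeck & Augustin (2009) reweight observations, and Noh et al. (2017) learn a metric that reduces the leading bias term. We know of no earlier result that obtains arbitrary order for unweighted $k$-NN from the design alone.

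Castro, Willett & Nowak (2005) show that sequential designs do not improve the minimax rate on Hölder classes. Kravberg et al. (2022) propose an active design for 1-NN regression. A 1-NN surrogate is constant on $N$ convex cells. For such approximations, the optimal order of the squared error is $N^{-4/(d+1)}$, even for very smooth functions; see Davydov (2012) and Davydov, Kozynenko & Skorokhodov (2019). Theorem 4.1(ii) improves on this order for every $d\ge2$ once $\beta$ is large.

Several of our tools are classical. Proposition 2.2 uses the test functions of Korovkin (1960). Lemma 3.2 is a quantitative form of the solvability of non-trapping vector fields (Duistermaat & Hörmander 1972). The gain from stratification is that of jittered sampling (Beck & Chen 1987). Proposition 3.4 uses the distance to a measure (Chazal, Cohen-Steiner & Mérigot 2011), and Theorem 4.4 uses ridge decompositions of polynomials (Pinkus 2015).

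### 1.2 Outline

Section 2 sets up the design problem and proves the saturation bound. Section 3 constructs balanced densities. Section 4 turns them into sampling methods, gives upper and lower error bounds, and treats concentrated tails. Section 5 contains explicit examples, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 The Problem of Optimal Data Acquisition

The black box $s$ can be evaluated on $S=[0,1]^d$. The input law $\nu$ is supported on a compact set $K$ in the interior of $S$, so support points may lie slightly outside $K$. For a threshold $\gamma$, the tail is
$$T(s)=\{z\in K: s(z)\ge\gamma\}.$$

An evaluation at $X_i$ returns $Y_i=s(X_i)+\sigma\xi_i$, where $\xi_i$ is standard normal and independent of $X_i$ and the past. Bettels, Knispel & Weber (2026) consider $\sigma=0$. The case $\sigma>0$ models a black box with an inner simulation. A *sampling method* generates at most $N$ points of $S$, each from a stochastic kernel that may depend on all earlier points and responses. Repeated points are allowed.

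**Definition 2.1.** The *$k$-NN regression* $\hat s_{k,N}(z)$ is the arithmetic mean of the responses at the $k$ evaluated points $X_{(1)}(z),\dots,X_{(k)}(z)$ closest to $z$. Ties are broken by independent uniform marks. The *tail MSE* is
$$\mathcal R(s)=\mathbb E\int_{T(s)}\big(\hat s_{k,N}(z)-s(z)\big)^2\,d\nu(z).$$

For $a>0$, let $C^a$ denote the functions on $\mathbb R^d$ with bounded derivatives up to order $\lceil a\rceil-1$, those of the highest order being Hölder continuous with exponent $a-\lceil a\rceil+1$. For $\beta>2$ and $L,\lambda>0$, put
$$K_s=\{z\in K:s(z)\ge\gamma-\lambda\},\qquad \mathcal F_\beta=\{s:\ \|s\|_{C^\beta}\le L,\ \ |\nabla s|\ge\lambda\text{ on }K_s\}.$$
By compactness, every $C^\beta$ function without critical points in $T(s)$ belongs to such a class.

We write $B(z,r)$ for closed balls, $B=B(0,1)$, and $|B|$ for its volume. Unless stated otherwise, constants $c,C>0$ and $O(\cdot)$ terms depend only on $d,\beta,L,\lambda,K,\sigma$.

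Lower bounds over $\mathcal F_\beta$ need a nondegeneracy assumption, on which their constants may also depend.

**(N)** On some ball $B_0\subset K$, the law $\nu$ dominates a positive multiple of Lebesgue measure. Moreover, some $s_0$ satisfies both inequalities defining $\mathcal F_\beta$ strictly, and $s_0>\gamma$ on $B_0$.

Under (N), if $\psi$ is supported in $B_0$ and has small $C^\beta$ norm, then $s_0+\psi\in\mathcal F_\beta$ and $\{s_0+\psi\ge\gamma\}=\{s_0\ge\gamma\}$.

Call a design *response-blind* if it does not use the $Y_i$. It may use $\nu$, the true set $\{s\ge\gamma\}$, and any growth condition valid on all of $\mathcal F_\beta$. With such a growth condition, kernels (i) and (ii) in Proposition 4.6 of Bettels, Knispel & Weber (2026) are response-blind.

**Proposition 2.2.** *Under (N), every response-blind design and every $k$ satisfy*
$$\sup_{s\in\mathcal F_\beta}\mathcal R(s)\ge c\big((k/N)^{4/d}+\sigma^2/k\big).$$
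*In particular, the supremum is at least $cN^{-4/d}$ if $\sigma=0$, and at least $cN^{-4/(d+4)}$ if $\sigma>0$.*

*Proof.* The noise contributes $\sigma^2\nu(T(s))/k$. The remaining error $e_s(z)=k^{-1}\sum_{i\le k}s(X_{(i)}(z))-s(z)$ is linear in $s$ and vanishes for constants.

Let $0\le\chi\le1$ be smooth, supported in $B_0$, and equal to one on a ball $B_1$. For $z\in B_1$, the function $1-\chi(x)+\chi(x)|x-z|^2$ vanishes at $x=z$ and dominates $|x-z|^2/d$ on $S$. Up to a constant, it is a combination with bounded coefficients of $\chi,\ x_1\chi,\dots,x_d\chi,\ |x|^2\chi$. Call these functions $\psi_l$. For a small fixed $a>0$,
$$\frac1k\sum_{i\le k}|X_{(i)}(z)-z|^2\le C|e_{s_0}(z)|+C\sum_l|e_{s_0+a\psi_l}(z)|.$$
The set of $z$ with at least $k/2$ support points in $B(z,r)$ has volume at most $2N|B|r^d/k$. Hence the left side is at least $c(k/N)^{2/d}$ on half of $B_1$. The design has the same law for all the black boxes on the right. Squaring and integrating proves the claim. □

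## 3 Error Analysis for Balanced Sampling Densities

Let $p$ be a probability density on $S$ and let $\kappa\in(0,1)$. The population version of $k$-NN regression with $k/N=\kappa$ is
$$M_{p,\kappa}f(z)=\frac1\kappa\int_{B(z,r(z))}f\,p\,dx,\qquad\text{where}\quad\int_{B(z,r(z))}p\,dx=\kappa .$$
In this section $f\in\mathcal F_\beta$ is known. In Section 4 it will be a pilot estimate of $s$. We seek $p\propto e^u$ for which $M_{p,\kappa}f$ is close to $f$ on $K_f$.

### Step 1: An Exact Formula for the Bias

Let $\Phi_t$ be the flow of $\nabla f$. For continuous $u$ and $g$, we write $\partial_fu=g$ on an open set $V$ if $\frac{d}{dt}u(\Phi_tx)|_{t=0}=g(x)$ for all $x\in V$. For differentiable $u$, this means $\nabla f\cdot\nabla u=g$.

**Lemma 3.1.** *If $\partial_fu=g$ on $V$ and $B(z,r)\subset V$, then*
$$\int_{B(z,r)}(f-f(z))e^u\,dx=r^{d+2}\int_B\Big[\frac{1-|y|^2}{2}(\Delta f+g)(z+ry)-\int_0^1t\,D^2f(z+try)[y,y]\,dt\Big]e^{u(z+ry)}dy.\tag{1}$$

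*Proof.* See Appendix A.1. □

As $r\to0$, the last integral tends to $c_de^{u(z)}(g+\Delta f/2)(z)$, where $c_d=|B|/(d+2)$. The leading bias therefore vanishes when $\partial_fu=-\Delta f/2$, that is, when
$$\operatorname{div}(p^2\nabla f)=0.\tag{2}$$

### Step 2: Transport Along the Gradient Flow

Fix a constant $\delta>0$, smaller than the distance from $K$ to $\partial S$, such that $|\nabla f|\ge\lambda/2$ within distance $3\delta$ of $K_f$. Let $V$ be the open $\delta$-neighborhood of $K_f$.

**Lemma 3.2.** *Let $0<a\le\beta-2$. For every $g\in C^a$ there is $u\in C^a$ with $\partial_fu=g$ on $V$ and $\|u\|_{C^a}\le C_a\|g\|_{C^a}$. The constant is uniform over $f\in\mathcal F_\beta$.*

*Proof.* See Appendix A.1. □

No assumption on the shape or topology of the tail is needed. The solution gains no regularity transversal to the flow. This is harmless because (1) involves no derivative of $u$ other than $g$, and it is the reason why the full order $\beta$ can be reached.

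### Step 3: Cancellation to All Orders

We take $u=u_0+\varepsilon u_1+\varepsilon^2u_2+\cdots$, a finite sum with $\varepsilon$ comparable to $\kappa^{1/d}$, and expand (1) together with the equation for the radius. The coefficient of $\varepsilon^j$ contains $u_j$ only through $\partial_fu_j$. Lemma 3.2 therefore removes the coefficients one after another.

**Theorem 3.3.** *There are constants $C_0,C,\kappa_0$ with the following property. For every $f\in\mathcal F_\beta$ and $0<\kappa\le\kappa_0$, there is a continuous probability density $p=p_{f,\kappa}$ on $S$ such that $C_0^{-1}\le p\le C_0$ and*
$$\sup_{z\in K_f}|M_{p,\kappa}f(z)-f(z)|\le C\kappa^{\beta/d}.$$

*Proof.* See Appendix A.1. □

We call $p_{f,\kappa}$ a *balanced density*. A single critical point can make the conclusion false for $\beta>d+4$, even if unbounded densities are admitted.

**Proposition 3.4.** *Let $f(x)=|x-z_0|^2$ on $S$, and let $B(z_0,b)\subset S$. There is $c=c(d,b)>0$ such that every density $p$ on $S$ and every $\kappa\in(0,1)$ satisfy*
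$$\|M_{p,\kappa}f-f\|_{L^2(B(z_0,b))}\ge c\,\kappa^{(d+4)/d}.$$

*Proof.* See Appendix A.1. □

## 4 Sampling Methods and Their Asymptotic Error

The methods of Sections 4.1 and 4.2 have two stages. Given $k$ and a sample size $n$ specified below, put $\kappa=k/n$ and $h=\kappa^{1/d}$. Fix a finite set $\mathcal N\subset\mathcal F_\beta$ that is an $h^\beta$-net for the supremum norm on $S$; it exists by the Arzelà–Ascoli theorem. A pilot sample selects some $f\in\mathcal N$, and the second stage uses $p=p_{f,\kappa}$. The pilot points remain among the support points, and the tail need not be known. All upper bounds hold for sufficiently large $N$.

### 4.1 Exact Evaluations

Let $\sigma=0$ and $n=\ell^d$, where $\ell=\lfloor(N/2)^{1/d}\rfloor$. Divide $S$ into $\lceil1/h\rceil^d$ equal cubes, and evaluate $s$ on a regular grid of $\lceil\beta\rceil^d$ points in each. This takes $O(n/k)$ evaluations, which is at most $N/2$ for large $k$. Choose $f\in\mathcal N$ to minimize the largest deviation from $s$ on this grid. Then use one of the following methods.

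- *Independent balanced sampling.* Draw $n$ points independently from $p$.
- *Stratified balanced sampling.* Cut $S$ along the first coordinate into $\ell$ slabs of equal $p$-mass. Cut each slab likewise along the second coordinate, and continue through all coordinates. Independently draw one point from $p$ conditioned on each of the $n$ resulting boxes.

**Theorem 4.1.** *Let $\sigma=0$ and $s\in\mathcal F_\beta$.*

*(i) Independent balanced sampling with $k=\lceil n^{(2\beta-2)/(2\beta+d-2)}\rceil$ satisfies*
$$\mathcal R(s)\le C\,\nu(T(s))\,N^{-\frac{2\beta}{2\beta+d-2}}.$$

*(ii) Stratified balanced sampling with $k=\lceil n^{(2\beta-2)/(2\beta+d-1)}\rceil$ satisfies*
$$\mathcal R(s)\le C\,\nu(T(s))\,N^{-\left(1+\frac1d\right)\frac{2\beta}{2\beta+d-1}}.$$

*Proof.* See Appendix A.2. □

The constant depends on neither $\nu$ nor $\gamma$, so the bound on the MSE conditional on the tail does not deteriorate as the event becomes rare. As $\beta\to\infty$, the exponents tend to $1$ and $1+1/d$. The first limit cannot be improved by any i.i.d. design, even one chosen with full knowledge of $s$.

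**Theorem 4.2.** *Let $\sigma=0$ and $d\ge3$, and let $s$ be twice continuously differentiable. Let $z_0$ be an interior point of $T(s)$ near which $\nu$ dominates a positive multiple of Lebesgue measure. Suppose that $\nabla s(z_0)\ne0$ and that the level surface of $s$ has at least two nonzero principal curvatures at $z_0$. Then there is $c=c(s,\nu)>0$ such that*
$$\mathcal R(s)\ge c/N$$
*whenever $1\le k\le N$ and $X_1,\dots,X_N$ are i.i.d. with an arbitrary law $\mu$ on $S$. If, in addition, $s$ is infinitely differentiable and has no critical point in $T(s)$, then*
$$\inf_{\mu,k}\mathcal R(s)=N^{-1+o(1)}.$$

*Proof.* See Appendix A.2. □

### 4.2 Noisy Evaluations

Let $\sigma>0$, $n=N$ and $k=\lceil N^{2\beta/(2\beta+d)}\rceil$. Draw $N_0=\lfloor N/(2C_0)\rfloor$ independent uniform pilot points in $S$. Let $(\phi_j)$ be an $L^2(S)$-orthonormal basis of the piecewise polynomials of degree less than $\beta$ on $\lceil1/h\rceil^d$ equal cubes. Choose $f\in\mathcal N$ closest in $L^2(S)$ to
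$$\tilde s=\sum_j\Big(\frac1{N_0}\sum_{i\le N_0}Y_i\phi_j(X_i)\Big)\phi_j .$$
Draw the other $N-N_0$ points independently from the density $(Np-N_0)/(N-N_0)$. The intensities of the two stages then add up to $Np$.

**Theorem 4.3.** *Let $\sigma>0$ and $\beta>2$, and let $\nu$ have a bounded density. With a constant that also depends on the density bound, this method satisfies*
$$\sup_{s\in\mathcal F_\beta}\mathcal R(s)\le CN^{-\frac{2\beta}{2\beta+d}}.$$
*Under (N), every sampling method combined with any estimator has worst-case tail MSE at least $cN^{-2\beta/(2\beta+d)}$.*

*Proof.* See Appendix A.2. □

Thus, once the design is free, restricting the estimator to unweighted $k$-NN costs only a constant factor.

### 4.3 Concentrated Tails

Suppose that $s$ attains its maximum over $K$ at a single point $z_0$, as a strictly monotone loss on a box does. For $\gamma$ close to this maximum, the tail lies in a small ball around $z_0$. A different design is then available. If $k$ support points coincide at $q$ and there are fewer than $k$ others, then, apart from ties,
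$$\hat s_{k,N}(z)=s(q)+\frac1k\sum_i\big(s(X_i)-s(q)\big)\,\mathbb 1\{|z-X_i|<|z-q|\}.\tag{3}$$
The surrogate is now a weighted sum of indicators of half-spaces, and the design selects the half-spaces.

**Theorem 4.4.** *Let $\sigma=0$ and $B(z_0,b)\subset S$. Suppose that $s$ extends holomorphically to the complex ball of radius $b$ around $z_0$, that $|s|\le L$ there, and that $|\nabla s(z_0)|\ge\lambda$. There are constants $\eta,C>0$ depending only on $d,b,L,\lambda$, and a sampling method using only these parameters and $z_0$, such that for $k=\lfloor N/2\rfloor$*
$$\sup_{z\in B(z_0,\eta)}|\hat s_{k,N}(z)-s(z)|\le C\,\frac{(\log N)^d}{N}.$$
*If $T(s)\subset B(z_0,\eta)$, then $\mathcal R(s)\le C^2\nu(T(s))\,N^{-2}(\log N)^{2d}$.*

*Proof.* See Appendix A.3. □

The radius $\eta$ does not depend on $N$. Apart from the pilot points, every support point of this design lies outside $B(z_0,\eta)$.

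**Proposition 4.5.** *Let $\sigma=0$ and let $s$ be continuously differentiable. Suppose that $\nabla s\neq0$ at an interior point of $T(s)$ near which $\nu$ dominates a positive multiple of Lebesgue measure. Then every design and every $k$ satisfy $\mathcal R(s)\ge cN^{-2}k^{-2/3}$, with $c=c(s,\nu)>0$.*

*Proof.* See Appendix A.3. □

**Remark 4.6.** The factor $k^{-2/3}$ comes from the bound of Dey (1998) on levels in line arrangements. With the bound $N^{1+o(1)}$ conjectured by Erdős et al. (1973), the same proof would show that the exponent $2$ in Theorem 4.4 is optimal. We do not prove this optimality.

## 5 Case Studies

Equation (2) has explicit solutions for two models of Bettels, Knispel & Weber (2026). We truncate their inputs to a compact set in the interior of the domain. Rescaling to the unit cube is immaterial.

**$\chi^2$ distribution.** Here $s(x)=|x|^2$ on $\mathbb R^3$ and $\gamma=10$. The only critical point lies outside the tail, and $p(x)\propto|x|^{-3/2}$ solves (2) on the tail. The level surfaces are spheres, so the best i.i.d. design has tail MSE $N^{-1+o(1)}$ by Theorem 4.2. Stratified balanced sampling achieves at most $N^{-4/3+o(1)}$.

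**Asset–liability model.** For an additive function $s(x)=\sum_is_i(x_i)$ with nonvanishing derivatives $s_i'$, the density $p\propto\prod_i|s_i'(x_i)|^{-1/2}$ solves (2). Up to a constant, the loss in the asset–liability model is $x_2-ae^{vx_1}$ with $a>0$. Here $x_1$ is the market factor, $v$ the volatility and $x_2$ the total claim amount. The leading-order balanced density is therefore $p\propto e^{-vx_1/2}$. It depends only on the volatility, and not on the input law or the threshold.

## 6 Conclusion

Saturation of $k$-NN regression can be removed by a design that responds to the black box. On a tail without critical points, balanced sampling cancels the bias to the full order of smoothness. It gives the minimax rate under noise. For exact evaluations of smooth black boxes it gives exponents that do not vanish as the dimension grows. The gain comes from cancellation between signed errors, which a bound on $|s(x)-s(y)|$ cannot detect.

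The results are asymptotic, their constants depend on $d$, and the methods use known smoothness parameters. We count evaluations and make no claim about computing time. For exact evaluations we do not claim that $k$-NN matches unrestricted interpolation, and the optimal exponent over all designs is not determined here. Unbounded inputs and tails containing critical points also require further work.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 3.1:** Integration by parts along the segment from $z$ to $x$ gives
$$f(x)-f(z)=\nabla f(x)\cdot(x-z)-\int_0^1t\,D^2f(z+t(x-z))[x-z,x-z]\,dt .$$
Put $\psi(x)=(r^2-|x-z|^2)_+/2$. The integral $\int(\psi e^u)(\Phi_tx)\det D\Phi_t(x)\,dx$ does not depend on $t$. We may differentiate under the integral at $t=0$, because $\psi$ is Lipschitz and $u$ has a bounded derivative along the flow near $B(z,r)$. This gives
$$\int_{B(z,r)}e^u\,\nabla f(x)\cdot(x-z)\,dx=\int\psi\,e^u(g+\Delta f)\,dx .$$
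Combine the two identities and substitute $x=z+ry$. □

**Proof of Lemma 3.2:** Let $\chi$ be smooth, equal to one on $V$, and supported within distance $2\delta$ of $K_f$. Mollifying an indicator gives such a $\chi$ with derivative bounds independent of $f$. Fix a constant $\tau>0$ with $\tau\sup|\nabla f|\le\delta$, and define
$$Av=\chi\cdot(v\circ\Phi_{-\tau}).$$

For $x\in\operatorname{supp}\chi$, the backward trajectory stays within distance $3\delta$ of $K_f$ up to time $\tau$. Hence $f(\Phi_{-\tau}x)\le f(x)-\tau\lambda^2/4$. If $A^jv(x)\ne0$, then $\Phi_{-i\tau}x\in\operatorname{supp}\chi$ for all $0\le i<j$, so $j\tau\lambda^2/4\le2L$. Thus $A^{j_0}=0$ for a constant $j_0$. Set
$$v=\sum_{0\le j<j_0}A^jg,\qquad u=\int_0^\tau v\circ\Phi_{-t}\,dt .$$
Then $v-Av=g$ and $\partial_fu=v-v\circ\Phi_{-\tau}$. On $V$ the two expressions agree, so $\partial_fu=g$ there.

Since $\nabla f$ is bounded in $C^{\beta-1}$, the derivatives $D\Phi_t$ are bounded in $C^{\beta-2}$ for $|t|\le\tau$. Composition with these $\Phi_t$ and multiplication by $\chi$ are therefore uniformly bounded operators on $C^a$. This gives the norm estimate. □

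**Proof of Theorem 3.3:** Put $\alpha=\beta-2$ and $m=\lceil\alpha\rceil-1$.

*1.) The formal expansion.* Let $J$ be a vector of independent variables of two kinds, indexed by multi-indices $a$:

- the entries of $\partial^aD^2f$ for $|a|\le m$, which have *weight* $|a|$;
- the symbols $\partial^au_i$ and $\partial^ag_i$ for $i\ge0$ and $i+|a|\le m$, which have weight $i+|a|$.

Define the polynomials
$$H(x)=\sum_a\partial^aD^2f\,\frac{x^a}{a!},\qquad U(\varepsilon,x)=\sum_{i,a}\varepsilon^i\,\partial^au_i\,\frac{x^a}{a!},\qquad G(\varepsilon,x)=\sum_{i,a}\varepsilon^i\,\partial^ag_i\,\frac{x^a}{a!}.$$
The normalized mass and bias of a ball of radius $\varepsilon\rho$ are modeled by
$$\Gamma(\varepsilon,\rho,J)=\rho^d\int_Be^{U(\varepsilon,\varepsilon\rho y)}dy,$$
$$Q(\varepsilon,\rho,J)=\int_B\Big[\frac{1-|y|^2}2\big(\operatorname{tr}H(\varepsilon\rho y)+G(\varepsilon,\varepsilon\rho y)\big)-\int_0^1tH(t\varepsilon\rho y)[y,y]\,dt\Big]e^{U(\varepsilon,\varepsilon\rho y)-U(\varepsilon,0)}dy .$$
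Both functions are smooth, and $\Gamma(0,\rho,J)=|B|e^{u_0}\rho^d$. By the implicit function theorem, $\Gamma=1$ has a smooth positive solution $\rho(\varepsilon,J)$ for small $|\varepsilon|$, uniformly for bounded $J$. Let $q_j(J)$ be the $j$-th Taylor coefficient of $\varepsilon\mapsto Q(\varepsilon,\rho(\varepsilon,J),J)$ at zero. It is a smooth function of $J$.

We claim that, for $0\le j\le m$,
$$q_j(J)=c_d\,g_j+\Psi_j(J),\tag{4}$$
where $\Psi_j$ involves only variables of weight at most $j$ that belong to $f$ or to $u_i,g_i$ with $i<j$.

A variable of weight $w$ enters $\Gamma$ and $Q$ only through its product with $\varepsilon^w$. Changing it therefore changes $\rho(\varepsilon,J)$ and $Q$ by $O(\varepsilon^w)$. So $q_j$ does not depend on variables of weight greater than $j$. The only variables with index $i\ge j$ and weight at most $j$ are the undifferentiated values $g_j$ and $u_j$.

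The value $g_j$ does not occur in $\Gamma$. It occurs in $Q$ linearly, with coefficient $\varepsilon^j(c_d+O(\varepsilon))$, since $\int_B(1-|y|^2)/2\,dy=c_d$.

The value $u_j$ cancels from $U(\varepsilon,x)-U(\varepsilon,0)$. It thus affects $Q$ only by changing $\rho$ by $O(\varepsilon^j)$. Since $Q$ depends on $\rho$ only through $\varepsilon\rho$, the effect is $O(\varepsilon^{j+1})$. This proves (4).

*2.) The recursion.* We construct functions $u_j,g_j$ with bounded $C^{\alpha-j}$ norms for $j=0,\dots,m$. Let $J(x)$ denote the values of the corresponding derivatives at $x$.

Suppose the functions with index less than $j$ are given. Each variable of weight $w\le j$ that occurs in $\Psi_j$ is then a function bounded in $C^{\alpha-w}$, and hence in $C^{\alpha-j}$. Consequently
$$g_j(x):=-\Psi_j(J(x))/c_d$$
is bounded in $C^{\alpha-j}$. Lemma 3.2 gives $u_j$, bounded in the same space, with $\partial_fu_j=g_j$ on $V$. After step $m$, the vector $J(x)$ is bounded and $q_0(J(x))=\dots=q_m(J(x))=0$. Since $m+1\ge\alpha$,
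$$Q\big(\varepsilon,\rho(\varepsilon,J(x)),J(x)\big)=O(\varepsilon^{\alpha}).\tag{5}$$

*3.) The remainder.* For small $\varepsilon>0$, let $u=\sum_i\varepsilon^iu_i$ and $g=\sum_i\varepsilon^ig_i$. Then $\partial_fu=g$ on $V$, and $u$ is uniformly bounded. Fix $z\in K_f$, write $J=J(z)$, and define $\rho_*$ by
$$\int_{B(z,\varepsilon\rho_*)}e^u\,dx=\varepsilon^d .$$
Both $\rho_*$ and $\rho(\varepsilon,J)$ lie in a fixed compact interval $I\subset(0,\infty)$. In particular, $B(z,\varepsilon\rho_*)\subset V\subset S$ for small $\varepsilon$.

For $|x|\le C\varepsilon$, the Taylor remainder of $\varepsilon^iu_i(z+x)$ after degree $m-i$ is $O(\varepsilon^i\varepsilon^{\alpha-i})$. The same holds for $g_i$. Therefore $u(z+x)$, $g(z+x)$ and $D^2f(z+x)$ differ by $O(\varepsilon^\alpha)$ from $U(\varepsilon,x)$, $G(\varepsilon,x)$ and $H(x)$, respectively.

It follows that $\Gamma(\varepsilon,\rho_*,J)=1+O(\varepsilon^\alpha)$. Since $\partial_\rho\Gamma\ge c$ on $I$ for small $\varepsilon$, we obtain $\rho_*=\rho(\varepsilon,J)+O(\varepsilon^\alpha)$. Now (1) and (5) give
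$$\int_{B(z,\varepsilon\rho_*)}(f-f(z))e^u\,dx=(\varepsilon\rho_*)^{d+2}e^{u(z)}\big(Q(\varepsilon,\rho_*,J)+O(\varepsilon^\alpha)\big)=O(\varepsilon^{d+\beta}).\tag{6}$$

*4.) Normalization.* The number $Z_\varepsilon=\int_Se^u\,dx$ is continuous in $\varepsilon$ and lies between two positive constants. For small $\kappa$, the intermediate value theorem gives $\varepsilon$ with $\varepsilon^d=\kappa Z_\varepsilon$. Let $p=e^u/Z_\varepsilon$ on $S$. The ball $B(z,\varepsilon\rho_*)$ then has $p$-mass $\kappa$. Dividing (6) by $\varepsilon^d$ yields $M_{p,\kappa}f(z)-f(z)=O(\varepsilon^\beta)=O(\kappa^{\beta/d})$. □

**Proof of Proposition 3.4:** Translate so that $z_0=0$. Let $\mu_z$ be the law with density $p/\kappa$ on $B(z,r(z))$, let $\bar x(z)$ be its mean, and put $W(z)=\int|x-z|^2d\mu_z(x)$.

The law $\mu_z$ minimizes this integral among all probability laws with density at most $p/\kappa$. Hence $W(z)-|z|^2$ is a minimum of affine functions. It is therefore concave, and $\nabla W(z)=2(z-\bar x(z))$ almost everywhere. Expanding the square gives
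$$e(z):=M_{p,\kappa}f(z)-f(z)=W(z)-z\cdot\nabla W(z).$$

Let $w(t)$ and $\bar e(t)$ be the means of $W$ and $e$ over the sphere of radius $t$. Then $\bar e=w-tw'$ almost everywhere. The function $w(t)-t^2$ has an even concave extension, so $w'(t)\le2t$.

Take any $\varepsilon>0$ with $\int_0^b\bar e^2t^{d-1}dt\le\varepsilon^2$, and put $r_0=\varepsilon^{2/(d+4)}$. It suffices to show that $r_0\ge c\kappa^{2/d}$, and we may assume $r_0\le b/4$. There is $r\in[r_0,2r_0]$ at which the above relations hold and $|\bar e(r)|\le\varepsilon r_0^{-d/2}=r_0^2$. Thus $w(r)\le r_0^2+2r^2$, which gives $w(r)/r\le6r_0$. Since $(w/t)'=-\bar e/t^2$, the Cauchy–Schwarz inequality yields
$$w(t)/t\le6r_0+\varepsilon r_0^{-(d+2)/2}=7r_0\qquad(b/2\le t\le b).$$

On the other hand, the set of $z$ with $\int_{B(z,\rho)}p\ge\kappa/2$ has volume at most $2|B|\rho^d/\kappa$, and $W\ge\rho^2/2$ outside this set. Taking $\rho=c\kappa^{1/d}$ shows that $W\ge c\kappa^{2/d}$ on half of the annulus $b/2\le|z|\le b$. Hence $r_0\ge c\kappa^{2/d}$. □

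### A.2 Proofs of Sections 4.1 and 4.2

**Lemma A.1.** *For finitely many independent pairs $(\rho_i,W_i)$ of real random variables with $\mathbb EW_i^2<\infty$,*
$$\mathbb E\sup_r\Big|\sum_i\big(W_i\mathbb 1\{\rho_i\le r\}-\mathbb E[W_i\mathbb 1\{\rho_i\le r\}]\big)\Big|^2\le16\sum_i\mathbb EW_i^2 .$$

*Proof.* Symmetrization with independent signs costs a factor $4$. Given the pairs, the symmetrized sums are partial sums taken in increasing order of $\rho_i$. Doob's $L^2$ inequality gives the other factor $4$. □

**Lemma A.2.** *Let $s\in\mathcal F_\beta$, $z\in K$, and $M=M_{p,\kappa}$ for the density $p$ selected by the pilot. With the stated choices of $k$, the quantity $\mathbb E(\hat s_{k,N}(z)-Ms(z))^2$ is at most*

- *$C(\sigma^2+h^2)/k$ for independent balanced sampling and for the method of Section 4.2;*
- *$Ch^2k^{-1-1/d}$ for stratified balanced sampling.*

*Proof.* Put $P(r)=\int_{B(z,r)}p$, and define $r_*$ by $nP(r_*)=k$. Let $R=|X_{(k)}(z)-z|$. In all three methods the second stage has intensity at least $np/2$. We can therefore fix a deterministic $r_1=C_1h$ such that, given the pilot, the expected number of second-stage points in $B(z,r_1)$ is at least $2k$. Then $ch\le r_*\le r_1$.

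Summing over all points except those of the deterministic pilot grid, define
$$D_1(r)=\sum_i\mathbb 1\{|X_i-z|\le r\}-nP(r),$$
$$D_2(r)=\sum_i(Y_i-s(z))\mathbb 1\{|X_i-z|\le r\}-n\int_{B(z,r)}(s-s(z))\,p\,dx .$$
Almost surely no random point is involved in a tie, and $B(z,r_1)$ contains $O(1)$ grid points. Also $|s-s(z)|\le Ch$ on this ball. On the event $R\le r_1$ we thus have
$$k=nP(R)+D_1(R)+O(1),$$
$$k\big(\hat s_{k,N}(z)-s(z)\big)=n\int_{B(z,R)}(s-s(z))\,p\,dx+D_2(R)+O(h).$$
Replacing $R$ by $r_*$ in the first term on the right changes it by at most $Chn|P(R)-P(r_*)|$. Consequently,
$$|\hat s_{k,N}(z)-Ms(z)|\le\frac Ck\big(h|D_1(R)|+|D_2(R)|+h\big).\tag{7}$$

*Independent points.* Apply Lemma A.1 with $\rho_i=|X_i-z|$ and with $W_i$ equal to $\mathbb 1\{\rho_i\le r_1\}$ or $(Y_i-s(z))\mathbb 1\{\rho_i\le r_1\}$. For the method of Section 4.2, apply it first to the uniform pilot and then, conditionally on the pilot, to the second stage. The two centering terms add up to those in $D_1$ and $D_2$. The pilot's centering term does not involve $p$, so the dependence of $p$ on the pilot noise does not affect this step. We obtain
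$$\mathbb E\sup_{r\le r_1}D_1(r)^2\le Ck,\qquad\mathbb E\sup_{r\le r_1}D_2(r)^2\le C(\sigma^2+h^2)k .$$
Together with (7), this gives the claimed bound on the event $R\le r_1$.

By Chernoff's bound, $R>r_1$ has probability at most $e^{-k/4}$ given the pilot. This event is independent of the second-stage noise. The squared error is always at most $8L^2+2\sigma^2\sum_i\xi_i^2$, so the event contributes $O(Ne^{-k/4})$. This is negligible because $k$ grows like a positive power of $N$.

*Stratified points.* Since $C_0^{-1}\le p\le C_0$, every box has diameter at most $\Delta=Cn^{-1/d}=Chk^{-1/d}$. The number of second-stage points in $B(z,r)$ lies between $nP(r-\Delta)$ and $nP(r+\Delta)$. For $r$ comparable to $h$ we have $nP'(r)\Delta\ge ck^{1-1/d}\ge c$. Allowing for the $O(1)$ grid points, it follows that $|R-r_*|\le C_2\Delta$ for a constant $C_2$. In particular $R\le r_1$ for large $N$.

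The shell $\{x:\big||x-z|-r_*\big|\le C_2\Delta\}$ meets $O(k^{1-1/d})$ boxes, and we apply Lemma A.1 to their points. For $|r-r_*|\le C_2\Delta$, every other box lies either inside or outside $B(z,r)$, independently of $r$. These boxes contribute nothing to $D_1$. At most $k$ of them lie inside, and they contribute to $D_2$ independent centered terms of size $O(\Delta)$ that do not depend on $r$. Hence
$$\mathbb ED_1(R)^2\le Ck^{1-1/d},\qquad\mathbb ED_2(R)^2\le C\big(h^2k^{1-1/d}+k\Delta^2\big)\le Ch^2k^{1-1/d}.$$
Inserting these bounds into (7) completes the proof. □

**Proof of Theorem 4.1:** By the choice of $f$, we have $|f-s|\le h^\beta$ on the pilot grid. On each small cube, $f-s$ is within $Ch^\beta$ of a polynomial of degree less than $\beta$. This polynomial is $O(h^\beta)$ on a tensor grid that determines it, and hence on the whole cube. Therefore $\sup_S|f-s|\le Ch^\beta$, and $T(s)\subset K_f$ for large $N$.

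Theorem 3.3 now gives
$$|Ms-s|\le|Mf-f|+2\sup_S|f-s|\le Ch^\beta\quad\text{on }T(s).$$
Recall that $k=nh^d$. By Lemma A.2, the MSE at each $z\in T(s)$ is at most
$$C\big(h^{2\beta}+h^{2-d}n^{-1}\big)\ \text{ in case (i)},\qquad C\big(h^{2\beta}+h^{1-d}n^{-1-1/d}\big)\ \text{ in case (ii)}.$$
The stated values of $k$ balance the two terms, and $n$ is comparable to $N$. Integration over $T(s)$ proves the theorem. □

**Proof of Theorem 4.2:** In this proof, constants may depend on $s$ and $\nu$.

*1.) Convex sets on which $s$ is nearly constant.* Let $E$ be the three-dimensional space spanned by $\nabla s(z_0)$ and two principal directions with nonzero curvature. In an orthonormal basis of $E$, form the bordered Hessian
$$\mathcal H=\begin{pmatrix}0&(\partial_js)_j\\(\partial_is)_i&(\partial_i\partial_js)_{i,j}\end{pmatrix}(z_0).$$
Its determinant is nonzero and does not depend on the basis. Choose a small cube $\Omega\subset T(s)$ around $z_0$, with three edge directions in $E$, on which $\nu$ dominates a multiple of Lebesgue measure. By continuity, we may assume the following for every orthonormal basis of $E$: if each entry of $\mathcal H$ is evaluated at its own point of $\Omega$, the determinant still has absolute value at least $c$.

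We claim that there is an absolute constant $\theta\in(0,1)$ with the following property. Let $D$ be a convex body in a slice of $\Omega$ parallel to $E$. If $|s-y|\le\varepsilon$ on all but a fraction $\theta$ of $D$ for some $y\in\mathbb R$, then
$$\operatorname{vol}_3(D)\le C\varepsilon^2.\tag{8}$$

By John's theorem, $D$ contains a rectangular box whose volume is at least an absolute fraction of $\operatorname{vol}_3(D)$. Let its axes be $e_1,e_2,e_3$ and its side lengths $3a_1,3a_2,3a_3$. For small $\theta$, the exceptional set has volume less than $a_1a_2a_3$. There is then a point $x$ such that all 27 points $x+\sum_ij_ia_ie_i$, with $j_i\in\{0,1,2\}$, lie in the box and satisfy $|s-y|\le\varepsilon$.

Set $a_0=1$ and index the rows and columns of $\mathcal H$ by $0,\dots,3$. Apply the mean value theorem to first and second differences on these points. It shows that entry $(i,j)$, evaluated at a suitable point of $\Omega$, has absolute value at most $4\varepsilon/(a_ia_j)$. Expanding the determinant gives $c\le C\varepsilon^4/(a_1a_2a_3)^2$, which proves (8).

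*2.) Variance.* Fix $z$ and put $W_i(z)=s(X_{(i)}(z))-s(z)$. Given the $(k+1)$-st neighbor and its mark, the first $k$ neighbors, taken in random order, are i.i.d. For $k=N$ no conditioning is needed. The mean of $k$ i.i.d. copies of $W$ has second moment $(\mathbb EW)^2+\operatorname{Var}(W)/k\ge\mathbb EW^2/k$. Therefore
$$\mathbb E\sum_{i\le k}W_i(z)^2\le k^2\,\mathbb E\big(\hat s_{k,N}(z)-s(z)\big)^2 .\tag{9}$$

*3.) Subsampling.* Let $\Lambda=\log(4/\theta)$ and $m=\min\{N,\lceil\Lambda N/k\rceil\}$. Choose $m$ of the $N$ indices uniformly at random. Let $\iota(z)$ be the rank, in the full sample, of the chosen point closest to $z$. Given the sample and its marks, each value of $\iota(z)$ has probability at most $m/N$. Moreover, $\iota(z)>k$ has probability at most $\theta/4$: the probability is zero if $m=N$, and at most $(1-k/N)^m\le e^{-\Lambda}$ otherwise.

The chosen points have at most $m$ Voronoi cells. These are convex, and on each of them $W_\iota$ equals a constant minus $s$. Take $\varepsilon=cm^{-1/2}$ with $c$ small. In almost every slice of $\Omega$, the cells whose sections satisfy (8) cover at most half of the slice. On each remaining section, $|W_\iota|>\varepsilon$ on a fraction at least $\theta$. Thus $|W_\iota|>\varepsilon$ on a fraction at least $\theta/2$ of $\Omega$, for every outcome. Using (9),
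$$\frac\theta4\,\varepsilon^2\operatorname{vol}(\Omega)\le\int_\Omega\mathbb E\big[W_\iota^2\,\mathbb 1\{\iota\le k\}\big]dz\le\frac mN\int_\Omega\mathbb E\sum_{i\le k}W_i^2\,dz\le C\,\frac{mk^2}N\,\mathcal R(s).$$
Since $mk\le(\Lambda+1)N$, we conclude that $\mathcal R(s)\ge cN/(mk)^2\ge c'/N$.

Finally, suppose that $s$ is infinitely differentiable and has no critical point in $T(s)$. After a cutoff outside $S$, it belongs to a class $\mathcal F_\beta$ for every $\beta$. The proof of Theorem 4.1(i), with $f=s$, $n=N$ and no pilot, gives an i.i.d. design with error $O(N^{-2\beta/(2\beta+d-2)})$. Since $\beta$ is arbitrary, the last assertion follows. □

**Proof of Theorem 4.3:** *1.) Upper bound.* The estimator $\tilde s$ has $O(h^{-d})$ coefficients. Each is unbiased and has variance at most $(L^2+\sigma^2)/N_0$. The projection of $s$ onto the piecewise polynomials has $L^2$ error $O(h^\beta)$. The choice of $f$ gives $\|f-s\|_{L^2(S)}\le2\|\tilde s-s\|_{L^2(S)}+h^\beta$, so
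$$\mathbb E\|f-s\|_{L^2(S)}^2\le C(h^{2\beta}+1/k).\tag{10}$$

We next show that
$$\int_{T(s)}(Ms-s)^2d\nu\le C\big(h^{2\beta}+\|f-s\|^2_{L^2(S)}\big).\tag{11}$$
If $\sup_S|f-s|\le\lambda$, then $T(s)\subset K_f$. On $T(s)$, Theorem 3.3 gives
$$|Ms-s|\le Ch^\beta+|M(s-f)|+|s-f|.$$
By Jensen's inequality, $(M(s-f)(z))^2\le Ch^{-d}\int_{B(z,Ch)}(s-f)^2dx$. Integrating against the bounded density of $\nu$ gives (11). If instead $\sup_S|f-s|>\lambda$, the Lipschitz bound on $f-s$ implies $\|f-s\|_{L^2(S)}\ge c$. Then (11) follows from $|Ms-s|\le2L$.

Combining (10), (11) and Lemma A.2 gives $\mathcal R(s)\le C(h^{2\beta}+1/k)\le CN^{-2\beta/(2\beta+d)}$.

*2.) Lower bound.* This is the standard hypercube argument; compare Castro, Willett & Nowak (2005). Put $b=N^{-1/(2\beta+d)}$. Place $m\ge cb^{-d}$ rescaled copies $\psi_j$ of a smooth bump in $B_0$, with disjoint supports of width $b$ and with height $ab^\beta$. For a small constant $a$, all functions $s_\omega=s_0+\sum_j\omega_j\psi_j$ with $\omega\in\{-1,1\}^m$ belong to $\mathcal F_\beta$ and have the same tail.

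Let $\mathbb P_\omega$ be the law of the data, and let $\omega^j$ be $\omega$ with its $j$-th sign reversed. Let $N_j$ count the evaluations in the support of $\psi_j$. The chain rule for relative entropy gives
$$\operatorname{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^j})\le2a^2b^{2\beta}\sigma^{-2}\,\mathbb E_\omega N_j .$$
Since $\sum_jN_j\le N$, the average over $j$ and $\omega$ is at most $Ca^2$. For small $a$, Pinsker's inequality bounds the average total variation distance by $1/2$. The two-point bound on the support of each bump shows that the tail MSE of any estimator, averaged over $\omega$, is at least
$$c\,b^{2\beta+d}\sum_j2^{-m}\sum_\omega\big(1-\operatorname{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\big)\ge c'\,b^{2\beta}.\qquad\square$$

### A.3 Proofs of Section 4.3

**Proof of Theorem 4.4:** Translate so that $z_0=0$. Constants depend only on $d,b,L,\lambda$.

*1.) The pilot.* Let $m=\lceil\log_2N\rceil$ and evaluate $s$ on $\{0,\delta,\dots,m\delta\}^d$. As $\delta\to0$, the coefficients of the tensor interpolation polynomial converge to the Taylor coefficients of $s$. By Cauchy's estimates, the convergence is uniform over all admissible $s$, and the Taylor polynomial of degree $m$ has error at most $L2^{-m}$ on $B(0,b/2)$.

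For sufficiently small $\delta$ we thus obtain a polynomial $f=\sum_{j\le m}P_j$, with $P_j$ homogeneous of degree $j$, such that:

- $|f-s|\le C/N$ on $B(0,b/2)$, and $|\nabla f(0)-\nabla s(0)|\le C/N$;
- for $j\ge1$, the absolute coefficients of $P_j$ sum to at most $C^j$ in any orthonormal coordinates.

Rotate the coordinates and divide $s$ and $f$ by $|\nabla f(0)|\ge\lambda/2$, so that $P_1(z)=z_1$.

*2.) Increasing ridge functions.* For $2\le j\le m$, let
$$V_j=\{1\}\times\{-1,-1+2/j,\dots,1\}^{d-1}.$$
Regard $(z_1+\theta_2z_2+\dots+\theta_dz_d)^j$ as a polynomial in $\theta$. Its coefficients are the monomials of degree $j$ in $z$, each multiplied by a positive integer. We recover them by tensor Lagrange interpolation on $V_j$. The coefficients of the $i$-th univariate Lagrange polynomial are bounded by $j^j/(i!\,(j-i)!)\le(2e)^j$. Hence
$$P_j(z)=\sum_{v\in V_j}c_{j,v}(v\cdot z)^j,\qquad|c_{j,v}|\le C_1^j .$$

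Put $\tau=d\eta$, so that $|v\cdot z|\le\tau$ for $|z|\le\eta$. Let $l_j=2jC_1^j\tau^{j-1}$. On $[-\tau,\tau]$, the function $c_{j,v}t^j+l_jt$ is strictly increasing and has slope at most $2l_j$. By symmetry, $\sum_{v\in V_j}v=|V_j|e_1$. The added linear terms therefore sum to $lz_1$, where $l=\sum_{j=2}^m|V_j|l_j$. For small $\eta$ we have $l\le1/2$, uniformly in $m$.

Include one more function, $(1-l)t$, with direction $e_1$. We arrive at
$$f(z)=f(0)+\sum_{\iota}\psi_\iota(v_\iota\cdot z).\tag{12}$$
The sum has at most $(m+1)^d$ terms. Each $\psi_\iota$ vanishes at zero and is strictly increasing on $[-\tau,\tau]$. Their Lipschitz constants on this interval sum to at most $2$.

*3.) Half-spaces.* Let $q=-ae_1$, with $a>2\tau$ to be fixed. For $v\in\{1\}\times[-1,1]^{d-1}$ and $|t|\le2\tau$, define
$$x(v,t)=q+2(a+t)\,v/|v|^2,\qquad w(v,t)=s(x(v,t))-s(q).$$
Direct expansion gives
$$|z-x(v,t)|^2-|z-q|^2=-4(a+t)(v\cdot z-t)/|v|^2 .$$
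Thus $x(v,t)$ is closer to $z$ than $q$ exactly when $v\cdot z>t$. By Taylor's formula,
$$w(v,t)=2(a+t)/|v|^2+O(a^2+1/N),\qquad f(0)-s(q)=a+O(a^2+1/N).$$
First fix $a\le b/8$ small. Then fix $\eta$ so small that $l\le 1/2$ and $\tau\le a/(40d)$. All points $x(v,t)$ lie in $B(0,b/2)$, and for large $N$,
$$a/d\le w(v,t)\le3a,\qquad w(e_1,-2\tau)\ge1.8a,\qquad0.9a\le f(0)-s(q)\le1.1a .$$

*4.) The design.* In addition to the pilot, use three groups of points.

(a) Place $k$ points at $q$.

(b) For each $\iota$, start with $t_0=-\tau$. Having evaluated $s$ at $x(v_\iota,t_i)$, define $t_{i+1}$ by
$$\psi_\iota(t_{i+1})=\psi_\iota(t_i)+w(v_\iota,t_i)/k .$$
Stop as soon as the right side exceeds $\psi_\iota(\tau)$. For every $t\in[-\tau,\tau]$, the sum $k^{-1}\sum_{t_i<t}w(v_\iota,t_i)$ is within $3a/k$ of $\psi_\iota(t)-\psi_\iota(-\tau)$. The same holds if a term with $t_i=t$ is included. Each step is at least $a/(dk)$, and the total increase of all $\psi_\iota$ is at most $4\tau$. This group therefore has at most $(m+1)^d+4\tau dk/a\le(m+1)^d+k/10$ points.

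(c) Let $c_0=f(0)-s(q)+\sum_\iota\psi_\iota(-\tau)$, which lies in $[0.8a,1.1a]$. Place $\lfloor kc_0/w(e_1,-2\tau)\rfloor\le0.62k$ points at $x(e_1,-2\tau)$; the first of these evaluations determines their number. These points are closer than $q$ to every $z\in B(0,\eta)$.

The pilot and groups (b) and (c) have at most $0.72k+2(m+1)^d<k$ points together. The total is therefore at most $2k\le N$, and (3) applies, possibly with some tied points included in the sum.

For $|z|\le\eta$, group (c) contributes $c_0+O(1/k)$ to (3). Group (b) contributes
$$\sum_\iota\big(\psi_\iota(v_\iota\cdot z)-\psi_\iota(-\tau)\big)+O(m^d/k),$$
however ties are resolved. The pilot contributes $O(m^d/k)$. By (12),
$$\hat s_{k,N}(z)=f(z)+O(m^d/k)=s(z)+O\big((\log N)^d/N\big).\qquad\square$$

**Proof of Proposition 4.5:** Choose a cube in $T(s)$ on which $\nu$ dominates a multiple of Lebesgue measure and the derivative of $s$ along one edge direction is at least $c$ in absolute value. Fix a realization of the design.

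On a line in that direction, the functions $|z-X_i|^2-|z|^2$ are affine. On almost every such line, distinct support points give distinct functions, and repeated points have equal responses. By Dey (1998), the set of the $k$ smallest among $N$ affine functions in general position changes $O(Nk^{1/3})$ times. A sufficiently small perturbation preserves the multiset of the $k$ nearest support points at any finite collection of parameters where distinct functions do not meet. Hence, also in degenerate position, $\hat s_{k,N}$ is a step function with $m=O(Nk^{1/3})$ pieces on the line.

On a piece of length $l_i$ inside the cube, the integrated squared error is at least $c\,l_i^3$. The $l_i$ sum to the side length of the cube, so convexity gives $\sum_il_i^3\ge cm^{-2}\ge c'N^{-2}k^{-2/3}$. Integrating over the lines and taking expectations proves the claim. □
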